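# DP OPTIMIZATION: SUBQUADRATIC GLOBAL MINIMIZATION FOR GRADIENTS OF LOGARITHMIC BIT LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider exact global minimization of a difference $f_1-f_2$ of convex polyhedral (DP) functions subject to linear inequalities, with integer data. With $l$ affine pieces in each component and $O(l)$ constraints, solving one linear program per piece of $f_2$ takes time at least quadratic in $l$. We give a subquadratic algorithm under one structural assumption: the gradients of $f_1$ and the constraint normals lie in a cube $[-U,U]^n$ containing at most $l^c$ integer points, $c\ge2$. Its answer is always correct. Its expected running time is $l^{2-\delta}$, with $\delta$ of order $1/(c\log c)$, times a polynomial in $n$, $\log l$ and the bit length of the coefficients. Under the Hitting Set Conjecture, $\delta$ cannot be made independent of $c$. The results are asymptotic, and the constant in $\delta$ is very small.

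**Key words:** *nonconvex optimization, DP optimization, global minimization, computational complexity, polynomial method*

**Mathematics Subject Classification:** *90C26, 90C60, 68W20*

---

## 1 Introduction

Every continuous piecewise linear function is a difference $f_1-f_2$ of two maxima of affine functions. Such DP representations can be large. For example, a sum of $n$ maxima of two terms can expand into $2^n$ affine pieces. The dependence on the numbers $l_1,l_2$ of pieces of $f_1,f_2$ is therefore a central issue for any minimization method.

Bagirov and Ugon [5, Theorem 7.9] give a finite algorithm that finds a global minimizer of an unconstrained DP function or detects that it is unbounded below. Their iteration bounds are proportional to the number of local minimizers. They also observe that a DP function is the minimum of $l_2$ convex polyhedral functions [5, Remark 6.9]. Solving the corresponding $l_2$ linear programs already takes polynomial time, so this is the benchmark to beat. Each program inspects all pieces of $f_1$, and the total work is at least $l_1l_2$.

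Our purpose is to go below this product by a polynomial factor. Suppose that the data are integers, that $l_1,l_2\le l$, and that each gradient of $f_1$ is described by $c\log l$ bits in the sense of Definition 3.1. We reach the conclusion of [5, Theorem 7.9] in expected time

$$l^{\,2-\Omega(1/(c\log c))},$$

up to a polynomial in the dimension, the bit lengths and $\log l$ (Theorem 7.3). The number of local minimizers does not enter. The constant terms of $f_1$ and all coefficients of $f_2$ may be long integers. Linear constraints are allowed if their normals have the same kind of description.

In particular, for gradients with bounded integer entries the exponent is below 2 in every dimension $n=O(\log l)$. Under the Hitting Set Conjecture, no single exponent below 2 works for all constants in this $O(\log l)$ (Theorem 7.7).

The method runs the ellipsoid algorithm on all $l_2$ linear programs together and answers their separation queries in batches. The difficulty is that the query points have long entries even when the gradients do not. We expand the sign of a constraint in a finite Fourier series, after which the query point matters only modulo 1. A random choice of residues then makes a short Taylor expansion accurate.

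Section 2 discusses earlier results, and Section 3 fixes notation. Section 4 gives the optimality condition used as a stopping test. The two approximations are established in Section 5 and applied to separation in Section 6. Section 7 contains the global algorithm, the main theorem and the conditional lower bounds. Examples and conclusions follow in Sections 8 and 9.

## 2 Related work

Global optimality conditions for DP functions appear in [5, 11, 16]. Dolgopolik [11] proves that global codifferential descent terminates finitely. Polyhedral DC problems are reduced to polyhedral projection in [14] and to concave minimization in [10]. For more compact representations than the one used here, even stationarity testing is hard [21].

A tall dense linear program can be solved to high accuracy in nearly linear time [6], but applying such a solver $l_2$ times retains the factor $l_1l_2$. In fixed dimension, the linear programming query structures of Matoušek [15] and Chan [8] do better. Applied to the DP problem, they give time $l^{2-2/(\lceil n/2\rceil+1)}$ up to logarithmic factors and constants depending on $n$. This exponent tends to 2 as $n$ grows. We know of no earlier bound with a fixed exponent below 2 in dimension $c\log l$ for arbitrary fixed $c$, even when the gradients of $f_1$ are binary.

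Our separation procedure follows the polynomial method of [2, 3, 4, 19]. One replaces a test by a random polynomial, sums over small groups, and evaluates the sums by rectangular matrix multiplication. Alman and Williams [4] obtained time $l^{2-1/O(c\log^2c)}$ for Hamming nearest neighbors in dimension $c\log l$, and [3] improves the dependence on $c$. Those bounds concern pairs of vectors which both have short entries.

Sampling from a Fourier expansion [7] and randomized rounding [17] are also known tools. To our knowledge, their combination in Section 5, which permits long entries in one vector, is new. The lower bounds use the conjecture of [1]. The second of them adapts the dimension reduction idea of Williams [20].

## 3 Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. Time means bit operations on a random access machine supplied with random bits. The symbol $\operatorname{poly}(\cdot)$ denotes a polynomial whose degree and coefficients are absolute constants.

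### 3.1 DP functions and binary representations

The problem under study is

$$\begin{cases}\text{minimize}& f(x)=f_1(x)-f_2(x)\\ \text{subject to}& x\in\mathbb R^n,\quad \langle g^i,x\rangle\le p_i,\quad i=1,\dots,l_0,\end{cases}\tag{3.1}$$

where

$$f_k(x)=\max_{1\le i\le l_k}\varphi_{ki}(x),\qquad \varphi_{ki}(x)=\langle a^{ki},x\rangle-b_{ki},\qquad k=1,2.$$

We allow $l_0=0$ and put $m=l_0+l_1$. The optimal value is denoted by $f_*\in[-\infty,+\infty]$. All coefficients are integers of absolute value less than $2^B$, where $B\ge1$.

**Definition 3.1.** A *binary representation of length $D$* for (3.1) consists of generators $e^1,\dots,e^D\in\mathbb Z^n$ and, for each vector $a$ among the $a^{1i}$ and $g^i$, a code $\sigma\in\{0,1\}^D$ such that $a=\sum_\tau\sigma_\tau e^\tau$.

We choose $B$ so that the entries of the generators are also less than $2^B$ in absolute value.

**Remark 3.2.** Suppose that all entries of the $a^{1i}$ and $g^i$ lie in $[-U,U]$, where $U\ge1$ is an integer. Add $U$ to each entry and write the result in base 2. This gives a representation of length $n\lceil\log(2U+1)\rceil+1$. Its generators are $(-U,\dots,-U)$ and the coordinate vectors multiplied by powers of two.

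### 3.2 Auxiliary results

**Theorem 3.3** ([12, Theorem 6.4.9]). *There are a deterministic algorithm and a polynomial $P=P(n,B)$ with the following property. Let $Q\subseteq\mathbb R^{n+1}$ be defined by inequalities with integer coefficients of absolute value less than $2^B$. Suppose that an oracle, given a rational point, either confirms that it belongs to $Q$ or returns one of these inequalities which it violates. Given an affine objective with such coefficients, the algorithm finds within $P$ steps a minimizer on $Q$, or determines that $Q$ is empty or that the objective is unbounded below.*

In particular, a program with $m'$ explicitly listed inequalities is solved in time $(m'+1)\operatorname{poly}(n,B)$.

**Theorem 3.4** ([9], see also [19]). *Let $J\le N^{0.1}$. Integer matrices of sizes $N\times J$ and $J\times N$ with $H$-bit entries can be multiplied in time $N^2\operatorname{poly}(H,\log N)$.*

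This result is usually stated over a field. The integer form follows by Chinese remaindering.

We also use Hoeffding's inequality [13]. If $Y$ is a sum of at most $T$ independent variables with mean zero, each confined to an interval of length 1, then

$$\Pr(|Y|>s)\le2\exp(-2s^2/T),\qquad s>0.\tag{3.2}$$

## 4 A Sufficient Condition for Global Optimality

Put $y=(x,t)\in\mathbb R^{n+1}$. Write the inequalities $\varphi_{1i}(x)\le t$ and $\langle g^i,x\rangle\le p_i$ in the common form

$$\langle\alpha^i,y\rangle\le\beta_i,\qquad i\in I=\{1,\dots,m\}.\tag{4.1}$$

For $W\subseteq I$, let $Q(W)$ be the solution set of the inequalities indexed by $W$. Define

$$v_j(W)=\inf\{t-\varphi_{2j}(x):(x,t)\in Q(W)\},\qquad v_j=v_j(I),\qquad j=1,\dots,l_2.$$

We call the linear program defining $v_j$ *subproblem $j$*.

**Proposition 4.1.** *One has $f_*=\min_jv_j$. Let $W_1,\dots,W_{l_2}\subseteq I$, and suppose that an index $k$ satisfies*

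$$v_k=v_k(W_k)=\min_jv_j(W_j).\tag{4.2}$$

*Then $f_*=v_k$. If this value is finite and $(x^*,t^*)$ solves subproblem $k$, then $x^*$ is a global minimizer of (3.1).*

*Proof.* The first assertion follows from $f=\min_j(f_1-\varphi_{2j})$. Removing inequalities cannot increase an infimum, so (4.2) gives $v_k\le v_j(W_j)\le v_j$ for every $j$. Finally, $x^*$ is feasible and $f(x^*)\le t^*-\varphi_{2k}(x^*)=v_k$. □

**Remark 4.2.** The proposition holds however the sets $W_j$ were obtained. If they are small, checking (4.2) requires $l_2$ small linear programs and only one with all $m$ inequalities. We may therefore construct them by a procedure that occasionally errs.

## 5 Approximation of the Sign of a Linear Form

Write $\chi(s)=\exp(2\pi\mathrm i s)$, where $\mathrm i$ is the imaginary unit. We first express the sign of a long integer as the mean of a random variable of small magnitude.

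**Proposition 5.1.** *Let $M=2^K$, where $K\ge1$ is an integer. For $1\le k<M$, put*

$$\gamma_k=\begin{cases}\dfrac2M\cot\dfrac{\pi k}{2M},&k\text{ odd},\\[4pt]0,&k\text{ even}.\end{cases}$$

*Choose $h$ uniformly from $\{0,\dots,K-1\}$, and then $k$ uniformly from $\{2^h,\dots,2^{h+1}-1\}$. Set $\kappa=K2^h\gamma_k$. Then $0\le\kappa\le2K$, and every integer $z$ with $0<|z|<M$ satisfies*

$$\operatorname{sgn}z=\mathbb E\left[\kappa\operatorname{Im}\chi\!\left(\frac{kz}{2M}\right)\right].\tag{5.1}$$

*Proof.* Summing a geometric series gives $\gamma_k=\frac2M\sum_{z'=1}^{M-1}\sin(\pi kz'/M)$. For $1\le z,z'<M$, the sum

$$\frac2M\sum_{k=1}^{M-1}\sin\frac{\pi kz}{M}\sin\frac{\pi kz'}{M}$$

equals 1 if $z=z'$ and 0 otherwise. Hence $\sum_k\gamma_k\sin(\pi kz/M)=1$ for $1\le z<M$. This sum is odd in $z$, so it equals $\operatorname{sgn}z$ for $0<|z|<M$.

An integer $k\in[2^h,2^{h+1})$ is chosen with probability $1/(K2^h)$, which proves (5.1). Since $0<\cot s\le1/s$ on $(0,\pi/2)$, we have $0\le\gamma_k\le4/(\pi k)$. Thus $0\le\kappa\le2K$. □

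Next we approximate $\chi(\langle\sigma,\theta\rangle)$ by a polynomial in the binary vector $\sigma$. Let $\{\theta_\tau\}\in[0,1)$ be the fractional part of $\theta_\tau$. A *centered residue* of $\theta\in\mathbb R^E$ is a random vector $\rho$ with independent coordinates

$$\rho_\tau=\begin{cases}\{\theta_\tau\}&\text{with probability }1-\{\theta_\tau\},\\ \{\theta_\tau\}-1&\text{with probability }\{\theta_\tau\}.\end{cases}$$

For an integer $d\ge1$, put

$$\chi_d(s)=\sum_{p=0}^{d-1}\frac{(2\pi\mathrm is)^p}{p!}.$$

**Proposition 5.2.** *Let $\rho$ be a centered residue of $\theta\in\mathbb R^E$, and let $\sigma\in\{0,1\}^E$ have at most $T$ nonzero entries, $T\ge1$. With probability at least $1-2\exp(-d^2/(625T))$,*

$$\bigl|\chi(\langle\sigma,\theta\rangle)-\chi_d(\langle\sigma,\rho\rangle)\bigr|\le2^{-d}.\tag{5.2}$$

*Proof.* Both $\sigma$ and $\theta-\rho$ are integer vectors. Therefore $\chi(\langle\sigma,\theta\rangle)=\chi(\langle\sigma,\rho\rangle)$.

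Each $\rho_\tau$ has mean zero and lies in an interval of length 1. By (3.2), the inequality $|\langle\sigma,\rho\rangle|\le d/35$ fails with probability at most

$$2\exp\bigl(-2d^2/(1225T)\bigr)\le2\exp\bigl(-d^2/(625T)\bigr).$$

For real $s$ with $|s|\le d/35$, Taylor's formula and $d!\ge(d/\mathrm e)^d$ give

$$|\chi(s)-\chi_d(s)|\le\frac{|2\pi s|^d}{d!}\le\left(\frac{2\pi\mathrm e}{35}\right)^d\le2^{-d}.\qquad\square$$

**Remark 5.3.** The required degree does not depend on the size of $\theta$. Degree $O(\sqrt{T\lambda}+\lambda)$ suffices for both the error and the failure probability to be at most $2^{-\lambda}$, $\lambda\ge1$.

## 6 A Numerical Method for Simultaneous Separation

In this section we are given $\sigma^1,\dots,\sigma^m\in\{0,1\}^D$, integers $u_1,\dots,u_m$, and vectors $w^1,\dots,w^q\in\mathbb Z^D$. Put

$$z_{ij}=\langle\sigma^i,w^j\rangle+u_i.$$

For each $j$ we seek an index $i$ with $z_{ij}>0$, if there is one. We assume that all $z_{ij}$ are nonzero, and that the $z_{ij}$, the $u_i$ and the entries of the $w^j$ have absolute value less than $M=2^K$. We may take $K$ to be a power of two. Finally, we assume

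$$l=\min\{m,q\}\ge2,\qquad c\ge2,\qquad 1\le D\le c\log l.\tag{6.1}$$

### 6.1 Choice of parameters

Put $X=\log l/\log c$ and

$$\lambda=\lfloor10^{-10}X/c\rfloor,\qquad G=2^\lambda,\qquad R=512G^4,$$

$$b=\lceil\log c\rceil,\qquad T=\lceil D/b\rceil,\qquad E=2^bT,\qquad d=\lceil100\sqrt{T\lambda}\,\rceil+5\lambda.$$

Until Theorem 6.4, assume that $G>K$. Then $\lambda\ge1$ and $c\le X\le\log l$.

Split the $D$ coordinates into $T$ blocks of length $b$, padding with zeros. Introduce a new coordinate for each block and each pattern in $\{0,1\}^b$. Let $\hat\sigma^i\in\{0,1\}^E$ indicate the pattern of $\sigma^i$ in each block. Let the corresponding entry of $\hat w^j$ be the inner product of the pattern with that block of $w^j$. Then $\hat\sigma^i$ has exactly $T$ nonzero entries, and

$$z_{ij}=\langle\hat\sigma^i,\hat w^j\rangle+u_i.$$

Let $\mathcal N$ be the set of multi-indices $\nu\in\mathbb Z_{\ge0}^E$ with $|\nu|<d$, and put $J=R|\mathcal N|$.

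**Proposition 6.1.** *If $G>K$, then $d\le X/400$, $E\le4c^2X$ and $J\le l^{1/20}$.*

*Proof.* We have $T\le cX+1\le2cX$ and $2^b\le2c$, which gives the bound on $E$. Also $T\lambda\le2\cdot10^{-10}X^2$, so

$$d\le100\sqrt{T\lambda}+6\lambda\le X/400.$$

The function $s\mapsto(\mathrm e(1+E/s))^s$ is increasing for $s>0$. Consequently,

$$|\mathcal N|\le\binom{E+d}{d}\le\bigl(\mathrm e(1+E/d)\bigr)^d\le\bigl(\mathrm e(1+1600c^2)\bigr)^{X/400}\le l^{15/400}.$$

The last step uses $\mathrm e(1+1600c^2)\le2^{13}c^2\le c^{15}$ and $c^X=l$. Since $R\le2^{13\lambda}\le l^{1/100}$, we obtain $J\le l^{1/20}$. □

### 6.2 The separation algorithm

Partition $\{1,\dots,m\}$ into $\lceil m/G\rceil$ groups of at most $G$ consecutive indices. For a group $S$, call the pair $(S,j)$ *positive* if $z_{ij}>0$ for some $i\in S$.

**Algorithm 6.2.** Classification of all pairs $(S,j)$.

*Step 1.* Draw $R$ independent pairs $(k_r,\kappa_r)$ as in Proposition 5.1.

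*Step 2.* For each $j$ and $r$, draw a centered residue $\rho^{jr}$ of $k_r\hat w^j/(2M)$.

*Step 3.* For $r\le R$ and $\nu\in\mathcal N$, define the entries of matrices $A$ and $C$ by

$$A_{S,(r,\nu)}=\sum_{i\in S}\chi\!\left(\frac{k_ru_i}{2M}\right)(\hat\sigma^i)^\nu,\qquad C_{(r,\nu),j}=\frac{\kappa_r}{R}\,\frac{(2\pi\mathrm i)^{|\nu|}(\rho^{jr})^\nu}{\nu!}.$$

*Step 4.* Compute numbers $Y_{Sj}$ with $|Y_{Sj}-\operatorname{Im}(AC)_{Sj}|\le1/4$. Declare $(S,j)$ positive if and only if $Y_{Sj}>1-|S|$.

**Proposition 6.3.** *Let $G>K$. Algorithm 6.2 classifies each fixed pair correctly with probability at least $3/4$. It runs in time $(mq/G)\operatorname{poly}(K,\log(mq))$.*

*Proof.* Fix $(S,j)$ and put $F=\sum_{i\in S}\operatorname{sgn}z_{ij}$. If the pair is positive, then $F\ge2-|S|$. Otherwise $F=-|S|$. It is therefore enough to show that $|Y_{Sj}-F|<1$ with probability at least $3/4$.

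Consider

$$F'=\frac1R\sum_{r=1}^R\kappa_r\sum_{i\in S}\operatorname{Im}\left[\chi\!\left(\frac{k_ru_i}{2M}\right)\chi\!\left(\frac{k_r\langle\hat\sigma^i,\hat w^j\rangle}{2M}\right)\right].$$

By Proposition 5.1, this is the average of $R$ independent variables with mean $F$ and absolute value at most $2KG\le2G^2$. Its variance is at most $4G^4/R=1/128$. Chebyshev's inequality gives

$$\Pr(|F'-F|>1/4)\le1/8.$$

By the multinomial theorem,

$$(AC)_{Sj}=\frac1R\sum_{r=1}^R\kappa_r\sum_{i\in S}\chi\!\left(\frac{k_ru_i}{2M}\right)\chi_d(\langle\hat\sigma^i,\rho^{jr}\rangle).$$

Condition on Step 1 and apply Proposition 5.2 to the at most $GR$ pairs $(i,r)$. Since $d^2\ge10^4T\lambda$, the probability that any of the estimates (5.2) fails is at most

$$2GR\,\mathrm e^{-16\lambda}=2^{10+5\lambda}\mathrm e^{-16\lambda}\le1/8.$$

If none fails, then

$$|\operatorname{Im}(AC)_{Sj}-F'|\le2KG\,2^{-d}\le2^{1+2\lambda-5\lambda}\le1/4.$$

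Adding the error allowed in Step 4, we get $|Y_{Sj}-F|\le3/4$ with probability at least $3/4$.

We turn to the running time. All sampling probabilities are dyadic, so the sampling is exact. The entries of $A$ and $C$ have modulus at most $G$ and $(2\pi)^d$, respectively. By Proposition 6.1, these bounds and $J$ are at most fixed powers of $l$. Thus it suffices in Step 4 to round the real and imaginary parts of the entries to $O(\log l)$ binary places and multiply the rounded matrices exactly.

We have $E=O(\log^3l)$, and the elementary functions involved can be evaluated in time polynomial in $K$ and the precision. Hence the rounded matrices are formed in time $(m+q)J\operatorname{poly}(K,\log(mq))$. This is within the stated bound, because $m+q\le2mq/l$ and $JG\le l$.

Put $N=\lceil l/G\rceil$. Since $G\le\sqrt l$, we have $J\le l^{1/20}\le N^{0.1}$. The matrix $A$ has at least $N$ rows and $C$ has at least $N$ columns. After scaling, their product splits into $O(mq/(GN^2))$ integer products covered by Theorem 3.4. This gives the claimed time. □

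**Theorem 6.4.** *Under the assumptions at the beginning of this section, let $0<\eta\le1/2$ and $\delta_1=10^{-10}/(c\log c)$. There is a randomized algorithm with running time*

$$mq\,l^{-\delta_1}\operatorname{poly}(D,K,\log(mq/\eta))$$

*which returns, for each $j$, either an index $i$ with $z_{ij}>0$ or the answer "none". With probability at least $1-\eta$, it returns the least such index for every $j$ for which one exists.*

*Proof.* Note that $l^{\delta_1}<2G$. If $G\le K$, compute all $z_{ij}$ directly. The factor $l^{\delta_1}<2K$ is absorbed by the polynomial.

If $G>K$, run Algorithm 6.2 independently $O(\log(mq/\eta))$ times and classify each pair by majority. By (3.2) and the union bound, all pairs are classified correctly with probability at least $1-\eta$.

For each $j$, evaluate $z_{ij}$ exactly on the first group declared positive, and return the least index with a positive value. Return "none" if there is no such group or index. This requires at most $qG\le mq/G$ evaluations. □

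**Remark 6.5.** The theorem also applies outside DP optimization. Let $F$ be a quadratic polynomial with integer coefficients in $2p$ binary variables. Splitting the variables into halves writes the values of $2F-1$ as $z_{ij}$, with $m=q=2^p$ and $D=p+1$. Whether $F$ takes a positive value can thus be decided with bounded error in time $2^{(2-\varepsilon)p}$, for an absolute $\varepsilon>0$, times a polynomial in $p$ and the encoding length. The algorithm of [18] has a much better exponent, but its cost grows with the magnitude of the coefficients rather than their bit length.

## 7 Numerical Methods for Global Minimization of DP Functions

### 7.1 The algorithm and its complexity

Suppose that (3.1) is given with a binary representation of length $D$, and that

$$l=\min\{m,l_2\}\ge2,\qquad c\ge2,\qquad D\le c\log l.\tag{7.1}$$

Put $\delta=10^{-11}/(c\log c)$, and let $P$ be as in Theorem 3.3.

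**Proposition 7.1.** *Let $y^1,\dots,y^{l_2}\in\mathbb Q^{n+1}$ have encoding length at most $P$, and let $0<\eta\le1/2$. In time*

$$ml_2\,l^{-\delta}\operatorname{poly}(n,B,D,\log(ml_2/\eta))$$

*one can return, for each $y^j$, either an inequality of (4.1) which it violates or the answer "none". With probability at least $1-\eta$, every point outside $Q(I)$ receives its violated inequality of least index.*

*Proof.* Each $\alpha^i$ is a binary combination of the $D+1$ vectors $\bar e^\tau=(e^\tau,0)$, $\tau\le D$, and $\bar e^{D+1}=(0,-1)$. Let $\sigma^i$ be its code. Set

$$\Gamma=2^P(D+2),\qquad w^j_\tau=2\lfloor\Gamma\langle\bar e^\tau,y^j\rangle\rfloor,\qquad u_i=-2\Gamma\beta_i-1.$$

With $s_{ij}=\langle\alpha^i,y^j\rangle-\beta_i$, we have

$$2\Gamma s_{ij}-2(D+1)-1\le z_{ij}\le2\Gamma s_{ij}-1.$$

If $s_{ij}\le0$, then $z_{ij}\le-1$. The coordinates of $y^j$ have a common denominator at most $2^P$. Hence $s_{ij}>0$ implies $s_{ij}\ge2^{-P}$, and so $z_{ij}\ge1$.

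Apply Theorem 6.4 with $K=\operatorname{poly}(n,B,D)$, and with $D+1$ and $2c$ in place of $D$ and $c$. The resulting exponent is $10^{-10}/(2c\log(2c))\ge\delta$. □

**Algorithm 7.2.** Global minimization by simultaneous separation.

*Step 1.* Begin a pass. For each $j$, set $W_j=\emptyset$ and start a copy of the algorithm of Theorem 3.3 on subproblem $j$.

*Step 2.* Advance each copy until it makes a query, finishes, or has used $P$ steps in total. If no copy is waiting for an answer, go to Step 4.

*Step 3.* Answer all pending queries. In the first pass use Proposition 7.1 with $\eta=1/(lP)$, supplying the zero vector for inactive copies and treating "none" as confirmation of feasibility. In the second pass find the least violated index by direct inspection. Add each index returned to copy $j$ to $W_j$. Go to Step 2.

*Step 4.* Compute all $v_j(W_j)$ and choose an index $k$ attaining their minimum. Solve subproblem $k$ with all its inequalities.

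*Step 5.* If $v_k\ne v_k(W_k)$, go to Step 1. Otherwise stop and report $f_*=v_k$. If this value is finite, also report the $x$-part of the solution of subproblem $k$.

We can now state the main result.

**Theorem 7.3.** *Let (3.1) have integer data and a given binary representation satisfying (7.1). Algorithm 7.2 always stops after at most two passes. It correctly determines that the problem is infeasible or unbounded below, or returns $f_*$ and an exact global minimizer. Its running time is at most*

$$\frac{(l_0+l_1)\,l_2}{l^{\delta}}\operatorname{poly}(n,B,D,\log(ml_2)),\qquad \delta=\frac{10^{-11}}{c\log c},\tag{7.2}$$

*both in expectation and with probability at least $1-1/l$.*

*Proof.* Steps 4 and 5 verify (4.2) deterministically. By Proposition 4.1, every reported answer is correct.

Call a pass *exact* if every queried point outside $Q(I)$ receives its violated inequality of least index. In an exact pass, copy $j$ solves subproblem $j$ within $P$ steps.

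The answers it receives are also those of the least-index oracle for $Q(W_j)$. Indeed, a confirmed point lies in $Q(I)\subseteq Q(W_j)$, and a returned index belongs to $W_j$ and is the least violated one there. The same deterministic run therefore solves the problem over $Q(W_j)$. It follows that $v_j(W_j)=v_j$ for all $j$, including when these values are infinite. Thus the algorithm stops after any exact pass, and in particular after the second pass.

A pass executes Step 3 at most $P$ times. In the first pass, each execution errs with probability at most $\eta$, conditionally on the preceding computation. That pass is therefore exact with probability at least $1-1/l$.

By Proposition 7.1, the time spent on Step 3 in the first pass is bounded by (7.2). Since $|W_j|\le P$, Theorem 3.3 bounds the time of the other steps by $(m+l_2)\operatorname{poly}(n,B,\log(ml_2))$. This is also within (7.2), because $m+l_2\le2ml_2/l$.

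The second pass takes time $ml_2\operatorname{poly}(n,B,\log(ml_2))$ and occurs with probability at most $1/l$. Its contribution to the expectation is again within (7.2). □

**Corollary 7.4.** *Let (3.1) have integer data, with $m,l_2\le l$ for some integer $l\ge2$. Suppose that the entries of the $a^{1i}$ and $g^i$ lie in $[-U,U]$, where $1\le U<2^B$ is an integer and*

$$(2U+1)^n\le l^c,\qquad c\ge1.$$

*Then the problem can be solved exactly in expected time $l^{2-\delta'}\operatorname{poly}(n,B,\log l)$, where $\delta'=10^{-11}/(3c\log(3c))$.*

*Proof.* Repeat pieces until $m=l_2=l$. Remark 3.2 gives a representation with $D=O(nB)$ and $D\le2n\log(2U+1)+1\le3c\log l$. Its generators have entries less than $2^{B+1}$ in absolute value. Apply Theorem 7.3. □

**Remark 7.5.** Every integer instance with $m,l_2\ge2$ satisfies (7.1) for some $c$. The saving in (7.2) is a fixed power of $l$ when $c$ is bounded. It exceeds every power of $\log l$ when $D\le(\log l)^{2-\varepsilon}$ for a fixed $\varepsilon>0$. We claim no improvement for longer representations or for irrational data.

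### 7.2 Conditional lower bounds

In the *hitting set problem* one is given two lists $\mathcal A,\mathcal B$ of $s$ binary vectors of equal length. The question is whether some $a\in\mathcal A$ satisfies $\langle a,a'\rangle\ge1$ for all $a'\in\mathcal B$. We use the conjecture of [1] in its form for randomized algorithms.

**Hitting Set Conjecture.** *For every $\varepsilon>0$ there is $c$ such that no bounded-error algorithm solves the hitting set problem for vectors of length at most $c\log s$ in time $O(s^{2-\varepsilon})$.*

**Proposition 7.6.** *Let $Z\subset\mathbb Z^n$ be finite and nonempty, and let $h$ be a maximum of finitely many affine functions. Put $\psi_z(x)=2\langle z,x\rangle-\|z\|^2$ and*

$$f_1(x)=\max\Bigl\{h(x),\ \max_{z\in Z}\bigl(\psi_z(x)+\|x-z\|_\infty\bigr)\Bigr\},\qquad f_2(x)=\max_{z\in Z}\psi_z(x).$$

*Then $f=f_1-f_2$ is nonnegative and attains its minimum on $\mathbb R^n$. This minimum is zero if and only if $h(z)\le\|z\|^2$ for some $z\in Z$.*

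*Proof.* If $z$ attains the maximum defining $f_2(x)$, then $f(x)\ge\|x-z\|_\infty$. Thus $f$ is nonnegative and coercive, and all its zeros lie in $Z$.

For $x,z\in Z$ we have $\psi_z(x)=\|x\|^2-\|x-z\|^2$. Since $x-z$ is an integer vector, $\|x-z\|_\infty\le\|x-z\|^2$. Both maxima over $Z$ are therefore attained at $z=x$, and $f(x)=\max\{h(x)-\|x\|^2,0\}$. □

The function $f_1$ has at most $2n|Z|$ pieces in addition to those of $h$.

**Theorem 7.7.** *Assume the Hitting Set Conjecture and let $0<\varepsilon<1$. For a suitable constant $c=c(\varepsilon)$, no algorithm computes $f_*$ in expected time $O(l^{2-\varepsilon})$ on either of the following classes of unconstrained integer instances with $l_1,l_2\le l$:*

1. *$n\le c\log l$, all gradient entries lie in $[-3,3]$, and all constant terms have absolute value at most $n+1$;*
2. *$n\le2(\log\log l)^4$, and all coefficients have absolute value at most $l$.*

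*Proof.* Take $c$ from the conjecture with $\varepsilon/2$ in place of $\varepsilon$. Consider a hitting set instance with vectors of length $n_0\le c\log s$. For each class we construct, in time $s^{1+o(1)}$, a DP instance with $s\le l=s^{1+o(1)}$ whose minimum is zero exactly when the answer is yes. An algorithm as in the statement, stopped after three times its expected time bound, would then contradict the conjecture.

1) Apply Proposition 7.6 with $n=n_0$, $Z=\mathcal A$ and

$$h(x)=\max_{a'\in\mathcal B}\bigl(1+\langle\mathbf 1-a',x\rangle\bigr),$$

where $\mathbf 1$ is the vector of ones. For binary $z$ one has $\|z\|^2=\langle\mathbf 1,z\rangle$. Thus $h(z)\le\|z\|^2$ means that $\langle z,a'\rangle\ge1$ for all $a'\in\mathcal B$. The coefficients satisfy the stated bounds, and we may take $l=(2n+1)s$.

2) Put $k=\lceil(\log\log s)^2\rceil$, $b=\lceil n_0/k\rceil$ and $H=n_0+1$. Then $H^b=s^{o(1)}$. Split each vector into $k$ blocks of length $b$, padding with zeros. For $p=1,\dots,k$ define

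$$\xi(a)_p=\sum_{\tau=0}^{b-1}a_{p\tau}H^\tau,\qquad \zeta(a')_p=\sum_{\tau=0}^{b-1}a'_{p\tau}H^{b-1-\tau}.$$

In the expansion of $\langle\xi(a),\zeta(a')\rangle$, each power of $H$ has coefficient at most $n_0<H$. The coefficient of $H^{b-1}$ is $\langle a,a'\rangle$. Let $V$ consist of the integers in $[0,H^{2b-1})$ whose base-$H$ digit in position $b-1$ is zero. Then

$$\langle a,a'\rangle=0\iff\langle\xi(a),\zeta(a')\rangle\in V.$$

Let $Z$ consist of the points $z(a)=(\xi(a),\xi(a)\otimes\xi(a))\in\mathbb Z^{k+k^2}$, $a\in\mathcal A$. For $a'\in\mathcal B$ and $v\in V$, expanding the square gives an integer affine function $q_{a'v}$ with

$$q_{a'v}(z(a))=\bigl(\langle\xi(a),\zeta(a')\rangle-v\bigr)^2.$$

Put $\Theta=1+\max_{z\in Z}\|z\|^2$ and $h=\Theta\max_{a',v}(1-q_{a'v})$. If $\langle a,a'\rangle\ge1$ for all $a'\in\mathcal B$, then $h(z(a))\le0$. Otherwise $h(z(a))=\Theta>\|z(a)\|^2$.

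Proposition 7.6 now gives the required instance, with $n=k+k^2$ and $l=s(|V|+2n)$. Its coefficients have absolute value $s^{o(1)}$, so it belongs to the second class for large $s$. □

**Remark 7.8.** Under the conjecture, part 1 shows that $\delta'$ in Corollary 7.4 cannot be independent of $c$. Part 2 shows that the bound on the gradients cannot be dropped, even in dimensions far below $\log l$.

## 8 Illustrative Examples

The first two examples describe functions covered by Theorem 7.3. The third explains why separation must allow long entries.

**Example 8.1.** Let $\mathcal F$ be a family of $l\ge2^{n/c}$ subsets of $\{1,\dots,n\}$, with $c\ge2$ fixed, and let

$$f_1(x)=\max_{S\in\mathcal F}\Bigl(\sum_{\tau\in S}x_\tau-b_S\Bigr),\qquad b_S\in\mathbb Z.$$

The coordinate vectors give a binary representation of length $n\le c\log l$. For any $f_2$ with $l$ pieces and integer coefficients, Theorem 7.3 gives expected time $l^{2-\delta}\operatorname{poly}(n,B)$. No structure is required of $\mathcal F$ or of the numbers $b_S$.

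**Example 8.2.** The convex component in [5, Example 8.3] is a sum of two maxima of two affine functions. Its gradients are $(-3,-3)$, $(0,3)$, $(5,1)$ and $(8,7)$. They are binary combinations of $(-3,-3)$, $(3,6)$ and $(8,4)$.

In general, the gradients of a sum of $p$ such maxima with integer coefficients have a representation of length $p+1$, however large the coefficients are. It remains valid if pieces are deleted or their constant terms are changed. Thus Definition 3.1 covers more functions than the cube condition of Corollary 7.4.

**Example 8.3.** Let $f_2=0$ and

$$f_1(x)=\max\{|x_1-1|,\ |2x_2-x_1|,\ \dots,\ |2x_n-x_{n-1}|\}.$$

All coefficients lie in $[-2,2]$, but the unique minimizer is $(1,1/2,\dots,2^{1-n})$. Clearing its denominators produces entries as large as $2^{n-1}$. Small coefficients therefore do not ensure that the points examined by an exact method have short entries.

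## 9 Conclusions

We have shown that linearly constrained DP problems with integer data can be solved globally and exactly in expected time subquadratic in the number of pieces and constraints, up to polynomial factors in the dimension and bit lengths. The result requires a binary representation of logarithmic length for the gradients of the convex component and the constraint normals. Randomness affects only the running time, since the final answer is verified by an optimality condition.

Under the Hitting Set Conjecture, the saving in the exponent must tend to zero as the ratio $c$ of the representation length to $\log l$ grows. We do not know whether the rate $1/(c\log c)$ is optimal, or whether a deterministic algorithm can attain it.
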